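\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Gk}{\Gamma_\kappa}

\title{Linear Constrained Rayleigh Quotient Optimization:\\
Sharp Error Bounds for the Lanczos Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Lanczos algorithm of Zhou, Bai and Li for the problem
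$$
\min_{v\in\bbR^n} v^{\T}Av\quad\mbox{subject to}\quad v^{\T}v=1,\ \ C^{\T}v=b .
$$
Their convergence theorem bounds the errors of the $k$th approximate minimizer and of its Lagrange multiplier by multiples of $\sqrt\kappa\,\Gk^{-k}$, where $\kappa$ is the condition number of the problem and $\Gk=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. We determine the worst case of both errors, up to absolute constants, for every $k$ and every $\kappa$. For the minimizer, the factor $\sqrt\kappa$ can be deleted from their bound. For the multiplier, the correct order is $k\Gk^{-2k}$, which settles a question they left open. A second multiplier bound covers nearly hard problems and grows only like $\ln^2\kappa$. We also find the exact asymptotic constants. The upper bounds carry over to Krylov subspace methods for trust-region and cubic regularization subproblems, and to the Euclidean error of the conjugate gradient method.
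\end{abstract}

\section{Introduction}

The subject of this paper is the {\em linear constrained Rayleigh quotient\/} optimization problem
\begin{equation}\label{eq:CRQ}
\mbox{CRQopt:}\qquad \min\ h(v):=v^{\T}Av\quad\mbox{s.t.}\quad v^{\T}v=1,\quad C^{\T}v=b,
\end{equation}
with a symmetric $A\in\bbR^{n\times n}$, a matrix $C\in\bbR^{n\times m}$ of rank $m<n$, and $b\in\bbR^m$. Zhou, Bai and Li \cite{ZBL} solve it by a Lanczos algorithm whose $k$th step gives approximations $v^{(k)}$ and $\mu^{(k)}$ to the minimizer $v_*$ and its Lagrange multiplier $\lambda_*$.

Let $\gamma$ be the radius of the feasible set, which is a sphere. Let $\alpha\le\beta$ be the extreme eigenvalues of $A-\lambda_*I$ compressed to the null space of $C^{\T}$. In the {\em easy case\/} $\alpha>0$, put
$$
\kappa=\frac\beta\alpha,\qquad \Gk=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
$$
The main convergence result of \cite{ZBL}, Theorem 4.2 there, is
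\begin{subequations}\label{eq:old}
\begin{align}
h(v^{(k)})-h(v_*)&\le 16\gamma^2\beta\,[\Gk^k+\Gk^{-k}]^{-2},\label{eq:old-h}\\
\|v^{(k)}-v_*\|&\le 4\gamma\sqrt\kappa\,[\Gk^k+\Gk^{-k}]^{-1},\label{eq:old-v}\\
|\mu^{(k)}-\lambda_*|&\le 16\beta\,[\Gk^k+\Gk^{-k}]^{-2}+\frac{4\|b_0\|}{\gamma}\sqrt\kappa\,[\Gk^k+\Gk^{-k}]^{-1},\label{eq:old-mu}
\end{align}
\end{subequations}
where the vector $b_0$, defined in Section~\ref{sec:theory}, satisfies $\alpha\le\|b_0\|/\gamma\le\beta$. In their experiments the multiplier converged about twice as fast as \eqref{eq:old-mu} predicts. They gave a heuristic argument for the order $\Gk^{-2k}$ and reported that they could not prove a better bound \cite[Remark 4.3 and Example 5.2]{ZBL}. We replace \eqref{eq:old-v} and \eqref{eq:old-mu} by bounds that are sharp in both $k$ and $\kappa$.

\paragraph{Related works.}
The basic theory of CRQopt is due to Gander, Golub and von Matt \cite{GGM}. Once the linear constraint is eliminated, the algorithm of \cite{ZBL} is the equality constrained form of the generalized Lanczos method \cite{GLRT} for the trust-region subproblem (TRS), and most of the convergence theory has been developed for TRS.

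Zhang, Shen and Li \cite{ZSL} proved the bounds on which \eqref{eq:old-h} and \eqref{eq:old-v} are modeled. Carmon and Duchi \cite{CD} gave linear and sublinear rates for the objective value, with lower bounds. Gould and Simoncini \cite{GS} bounded objective errors and residuals. Jia and Wang \cite{JW} added estimates for the angle to the solution and asymptotic estimates for the multiplier, the sharper of which is built on the squared factor $\Gk^{-2k}$. Feng and Wu \cite{FW} report a new bound for the solution error and non-asymptotic bounds for the multiplier. Thus the doubled exponent for the multiplier is not our discovery. What we add is the exact worst-case dependence on $k$ and $\kappa$. We had access only to the abstract of \cite{FW} and do not compare formulas with it. By Theorem~\ref{thm:sharp}, however, no bound on either error in terms of $k,\alpha,\beta,\gamma$ can beat ours by more than an absolute constant.

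A factor $\sqrt\kappa$ also appears in the usual Euclidean error bound for the conjugate gradient method (CG). Chen and Persson \cite{CP} recently showed that the largest possible ratio of this error to the error of the best Krylov approximation is $\frac12(\kappa^{1/2}+\kappa^{-1/2})$. So even for CG the factor cannot be removed by comparing with the best approximation, which is how \eqref{eq:old-v} was proved.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove that, for every $k$ and $\kappa$,
$$
\|v^{(k)}-v_*\|\le4\gamma\,[\Gk^k+\Gk^{-k}]^{-1}.
$$
For no pair $(k,\kappa)$ can the constant $4$ be lowered below $2$. As $k\to\infty$ the best constant tends to an explicit number $C_\kappa$, which increases with $\kappa$ from $2$ to $16/(3\sqrt3)$.

\item We show that the worst multiplier error is asymptotic to
$$
4\alpha(1+\Gk^{-1})^4\frac{k}{\sqrt\kappa}\,\Gk^{-2k}\ \ \mbox{as }\frac k{\sqrt\kappa}\to\infty,
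\qquad
\beta\tanh^2\Big(\frac1k\ln\frac{\sqrt\kappa}{k}\Big)\ \ \mbox{as }\frac k{\sqrt\kappa}\to0 .
$$
We give explicit upper bounds that have these asymptotics and are sharp up to an absolute constant in between. In particular, the order suggested in \cite{ZBL} is too small in the worst case, by exactly a factor $k$.

\item We show that on every problem $\|v^{(k)}-v_*\|$ is at most $\sqrt2$ times the Euclidean error of CG run with the exact multiplier. The same comparison covers TRS and cubic regularization.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:theory} recalls the algorithm and reduces its errors to questions about polynomials. Section~\ref{sec:conv} proves the upper bounds and Section~\ref{sec:sharp} proves their sharpness. Section~\ref{sec:app} gives the applications, and Section~\ref{sec:concl} concludes.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\cN(\cdot)$ for a null space, $e_j$ for the $j$th coordinate vector, $\ii$ for the imaginary unit, and $\bbP_j$ for the real polynomials of degree at most $j$. Arithmetic is exact. If $\kappa=1$ the first step solves the problem, so we assume $\kappa>1$. Throughout,
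$$
q=\Gk^{-1},\qquad \sigma=k\ln\Gk,\qquad \omega=k/\sqrt\kappa .
$$
Since $\ln\Gk=2\operatorname{artanh}(\kappa^{-1/2})$, we have
\begin{equation}\label{eq:sig-om}
(1-1/\kappa)\,\sigma\le2\omega\le\sigma .
\end{equation}

\section{Theory}\label{sec:theory}

\subsection{Lanczos algorithm}

We use the setting of \cite{ZBL}. Let $P$ be the orthogonal projector onto $\cN(C^{\T})$ and $n_0$ the minimum norm solution of $C^{\T}v=b$. Set $b_0=PAn_0$ and $\gamma=(1-\|n_0\|^2)^{1/2}$. As in \cite{ZBL}, we assume $\|n_0\|<1$ and $b_0\ne0$. The feasible vectors are $v=n_0+u$ with $u\in\cN(C^{\T})$ and $\|u\|=\gamma$.

We work in the easy case. This means that there are $\lambda_*\in\bbR$ and $u_*\in\cN(C^{\T})$ such that
\begin{equation}\label{eq:easy}
B:=(PAP-\lambda_*I)\big|_{\cN(C^{\T})}\ \mbox{is positive definite},\qquad Bu_*=-b_0,\qquad \|u_*\|=\gamma .
\end{equation}
The extreme eigenvalues of $B$ are $\alpha$ and $\beta$. Every feasible $n_0+u$ satisfies
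\begin{equation}\label{eq:gap}
h(n_0+u)-h(n_0+u_*)=(u-u_*)^{\T}B(u-u_*),
\end{equation}
so $v_*=n_0+u_*$ is the unique minimizer.

The Lanczos process for $PAP$ and $b_0$ terminates at some step $k_{\max}$. Fix $1\le k\le k_{\max}$. The process gives an orthonormal basis $Q_k$ of the Krylov subspace $\mathcal K_k(PAP,b_0)$, with $Q_ke_1=b_0/\|b_0\|$, and an irreducible tridiagonal matrix $T_k=Q_k^{\T}AQ_k$. Let $\vartheta_1<\dots<\vartheta_k$ be the eigenvalues of $B_k:=T_k-\lambda_*I$. They lie in $[\alpha,\beta]$. For $d<\vartheta_1$ put
$$
u(d)=-\|b_0\|\,Q_k(B_k-dI)^{-1}e_1 .
$$
No eigenvector of $T_k$ is orthogonal to $e_1$, so $\|u(d)\|$ increases strictly from $0$ to $\infty$ on $(-\infty,\vartheta_1)$. Let $\delta$ be the point at which it equals $\gamma$. The algorithm returns \cite[Section 3]{ZBL}
$$
\mu^{(k)}=\lambda_*+\delta,\qquad v^{(k)}=n_0+u(\delta).
$$
The shift by $\lambda_*$ serves only the analysis. Note that $u(0)$ is the $k$th CG iterate for $Bu=-b_0$ with initial guess $0$.

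\subsection{Residual polynomial}

For a function $f$ of the variable $t\in[\alpha,\beta]$, define two positive linear functionals
$$
\av f=\gamma^{-2}u_*^{\T}f(B)u_*,\qquad \cG(f)=\gamma^{-2}\|b_0\|^2e_1^{\T}f(B_k)e_1 .
$$
Then $\av1=1$ and $\|u(d)\|^2=\gamma^2\cG((t-d)^{-2})$. We need two standard properties of the Lanczos process \cite{GM}. First, $f(B)b_0=\|b_0\|Q_kf(B_k)e_1$ for $f\in\bbP_{k-1}$. Second, $\cG$ is a Gauss quadrature rule:
\begin{equation}\label{eq:gauss}
\av{t^2f}=\cG(f)\qquad\mbox{for } f\in\bbP_{2k-1}.
\end{equation}
Define
$$
r(t)=\prod_{i=1}^k\Big(1-\frac t{\vartheta_i}\Big),\qquad
s=\sum_{i=1}^k\frac1{\vartheta_i},\qquad N=\av{r^2},\qquad E=\av{tr^2}.
$$
The polynomial $\phi_d(t)=[1-r(t)/r(d)]/(t-d)\in\bbP_{k-1}$ agrees with $1/(t-d)$ at each $\vartheta_i$. Hence $u(d)=B\phi_d(B)u_*$. In particular $u_*-u(0)=r(B)u_*$, and the Euclidean error of CG is $\gamma\sqrt N$.

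The next lemma is a polynomial form of classical CG identities (see, e.g., \cite{ST}). Its last assertion is known for TRS \cite{LMV}.

\begin{lemma}\label{lem:id}
For every $f\in\bbP_{k+1}$,
\begin{equation}\label{eq:id}
\av{rf}=f(0)(N+sE)+f'(0)E .
\end{equation}
Moreover $1-\cG(t^{-2})=N+2sE$. Consequently $N\le1$ and $\delta\ge0$.
\end{lemma}

\begin{proof}
Write $f=f(0)+f'(0)t+t^2g$ with $g\in\bbP_{k-1}$. By \eqref{eq:gauss}, $\av{t^2rg}=\cG(rg)=0$, so $\av{rf}=f(0)\av r+f'(0)\av{tr}$. The choices $f=tr$ and $f=r$ give $\av{tr}=E$ and $\av r=N+sE$, which proves \eqref{eq:id}. Next,
$$
\cG(t^{-2})=\gamma^{-2}\|u(0)\|^2=\av{(1-r)^2}=1-N-2sE .
$$
Thus $N\le1$ and $\|u(0)\|\le\gamma$. The latter gives $\delta\ge0$.
\end{proof}

\subsection{Comparison with conjugate gradients}

\begin{theorem}\label{thm:cmp}
For $0\le d\le\delta$,
$$
\|u(d)-u_*\|^2\le\gamma^2\max\{N,\ 2N-2sE\}.
$$
In particular, $\|v^{(k)}-v_*\|\le\sqrt2\,\|u(0)-u_*\|$.
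\end{theorem}

\begin{proof}
We may assume $d>0$. Let $\rho=d/\vartheta_1\in(0,1)$ and $\Delta=\phi_d-\phi_0$. By \eqref{eq:id} and \eqref{eq:gauss},
\begin{equation}\label{eq:split}
\gamma^{-2}\|u(d)-u_*\|^2=\av{(r-t\Delta)^2}=N-2\Delta(0)E+\cG(\Delta^2).
\end{equation}
For the middle term, use $(1-d/\vartheta_i)^{-1}\ge1+d/\vartheta_i$ for $i\ge2$ to get
$$
\frac1{r(d)}\ge\frac{1+\sum_{i\ge2}d/\vartheta_i}{1-\rho}=1+\frac{ds}{1-\rho}.
$$
Therefore
$$
\Delta(0)=\frac{1/r(d)-1}{d}-s\ge\frac{\rho s}{1-\rho}\ge\frac{2\rho s}{2-\rho}.
$$
For the last term, at each $t=\vartheta_i$ we have
$$
\Delta^2=\Big(\frac1{t-d}-\frac1t\Big)^2=\frac d{2t-d}\Big(\frac1{(t-d)^2}-\frac1{t^2}\Big),
\qquad \frac d{2t-d}\le\frac\rho{2-\rho}.
$$
Since $\cG((t-d)^{-2})\le1$, Lemma~\ref{lem:id} gives $\cG(\Delta^2)\le\frac\rho{2-\rho}(N+2sE)$. So \eqref{eq:split} is at most
$$
N+\frac{\rho}{2-\rho}(N-2sE),
$$
which is a convex combination of $N$ and $2N-2sE$.
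\end{proof}

For $d=\delta$ we have $\Delta=\delta/[t(t-\delta)]$ at each $\vartheta_i$, and $\cG((t-\delta)^{-2})=1$. This gives a second comparison:
\begin{equation}\label{eq:close}
\|u(\delta)-u(0)\|=\gamma\,\cG(\Delta^2)^{1/2}\le\gamma\delta/\alpha .
\end{equation}

\subsection{Two tests for the multiplier}

The first test uses one-sided polynomial approximation, in the manner of the Chebyshev--Markov--Stieltjes inequalities. It does not require $\delta$ to be small, or even less than $\alpha$.

\begin{lemma}\label{lem:upper}
Let $d>0$. Suppose $R\in\bbP_{2k+1}$ satisfies $R(0)=-1$, $R'(0)=0$, $R\ge0$ on $[\alpha,\beta]$, and
\begin{equation}\label{eq:test}
R(t)\le\frac{d(2t-d)}{(t-d)^2}\qquad\mbox{for all } t\in[\alpha,\beta]\mbox{ with }t>d .
\end{equation}
Then $\delta\le d$.
\end{lemma}

\begin{proof}
Since $\delta<\vartheta_1$, we may assume $d<\vartheta_1$. The function $f=(1+R)/t^2$ belongs to $\bbP_{2k-1}$, and \eqref{eq:test} says that $f\le(t-d)^{-2}$ at each $\vartheta_i$. Hence
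$1\le\av{1+R}=\cG(f)\le\gamma^{-2}\|u(d)\|^2$.
\end{proof}

\begin{lemma}\label{lem:lower}
We have $\cG(t^{-3})\le\av{t^{-1}}$. Furthermore,
$$
0\le Y\le\frac{N+2sE}{2\alpha\,\cG(t^{-3})}\qquad\mbox{implies}\qquad\frac\delta\alpha\ge\frac Y{1+2Y}.
$$
\end{lemma}

\begin{proof}
The $2k$th derivative of $t^{-3}$ is positive for $t>0$. So its Hermite interpolant $f\in\bbP_{2k-1}$ with double nodes $\vartheta_i$ satisfies $f\le t^{-3}$ there, and $\cG(t^{-3})=\av{t^2f}\le\av{t^{-1}}$.

The second claim is trivial if $\delta\ge\alpha$. Otherwise Lemma~\ref{lem:id} gives
$$
N+2sE=\cG\Big(\frac{\delta(2t-\delta)}{t^2(t-\delta)^2}\Big)\le\frac{2\delta\,\cG(t^{-3})}{(1-\delta/\alpha)^2}.
$$
Thus $\delta/\alpha\ge Y(1-\delta/\alpha)^2\ge Y(1-2\delta/\alpha)$.
\end{proof}

\section{Convergence analysis of the Lanczos algorithm}\label{sec:conv}

The bounds \eqref{eq:old} come from a Chebyshev polynomial, which oscillates with constant amplitude on $[\alpha,\beta]$. We use polynomials whose amplitude decays like a power of $t$. Weights of this kind are familiar on $[0,\beta]$ from the theory of CG for ill-posed problems \cite{Ha}. The form \eqref{eq:psi} below is that of the classical weighted extremal polynomials of Markov and Bernstein \cite{Ach}.

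With $c_0=(\sqrt\alpha+\sqrt\beta)^2/4$, substitute
\begin{equation}\label{eq:jouk}
t=t(z)=\frac{\alpha+\beta}2-\frac{\beta-\alpha}4\Big(z+\frac1z\Big)=c_0(1-qz)(1-q/z).
\end{equation}
As $\theta$ runs over $[0,\pi]$, $t(e^{\ii\theta})$ increases from $\alpha$ to $\beta$. Also $t(q)=0$, and
\begin{equation}\label{eq:dt}
\frac{\mathrm d}{\mathrm dy}\,t(e^{-y})=-c_0(1-q^2)=-\sqrt{\alpha\beta}\qquad\mbox{at } y=\ln\Gk .
\end{equation}
A real Laurent polynomial of degree $j$ that is invariant under $z\mapsto1/z$ is a polynomial of degree $j$ in $t$.

Given $D\in\bbP_{2k}$ with $D(q)>0$, let $\Omega(z)=z^{-k}D(z)$ and $\chi=\Omega(1/q)/\Omega(q)$. Define $\psi\in\bbP_k$ (if $\chi>-1$) and $W\in\bbP_{2k}$ (if $\chi<1$) by
\begin{equation}\label{eq:psi}
\psi(t(z))=\frac{\Omega(z)+\Omega(1/z)}{\Omega(q)+\Omega(1/q)},\qquad
W(t(z))=-\left[\frac{\Omega(z)-\Omega(1/z)}{\Omega(q)-\Omega(1/q)}\right]^2 .
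\end{equation}
Then $\psi(0)=1$ and $W(0)=-1$. For $|z|=1$ we have $\Omega(1/z)=\overline{\Omega(z)}$, so
\begin{equation}\label{eq:env}
|\psi|\le\frac{2q^k|D(z)|}{(1+\chi)D(q)},\qquad
0\le W\le\left[\frac{2q^k|D(z)|}{(1-\chi)D(q)}\right]^2 .
\end{equation}
We build $D$ from the polynomials
$$
F_j(z)=\frac{1-(qz)^j}{1-qz}=1+qz+\dots+(qz)^{j-1}.
$$
Put $\hat\alpha=c_0(1-q^2)^2=\alpha(1+q)^2$. For $|z|=1$ we have $t=c_0|1-qz|^2$, and hence
\begin{equation}\label{eq:F}
\frac{\hat\alpha}{(1+q^j)^2}\le t\,\frac{|F_j(z)|^2}{F_j(q)^2}\le\frac{\hat\alpha}{(1-q^j)^2}.
\end{equation}
Since $1-q^2\le2\ln\Gk$, the value of $\chi$ for $D=F_k^2$ is
\begin{equation}\label{eq:chi}
\chi_0:=\Big[\frac{k(1-q^2)}{2\sinh\sigma}\Big]^2\le\frac{\sigma^2}{\sinh^2\sigma}<1 .
\end{equation}

We first bound the right-hand side in Theorem~\ref{thm:cmp}.

\begin{lemma}\label{lem:cg}
$\max\{N,\ 2N-2sE\}\le4/\cosh^2\sigma$.
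\end{lemma}

\begin{proof}
Because $N\le1$, we may assume $\cosh^2\sigma\ge2$. Then $\tau:=\tanh\sigma$ satisfies $\tau^2\ge1/2$. Put $\epsilon=1/\kappa$, $J=N+sE$ and $E'=E/\alpha\ge N$.

For $t=t(e^{\ii\theta})$ let $\xi=\sin\theta/\sinh(\ln\Gk)$, so that
$$
\xi^2=\frac{(t-\alpha)(\beta-t)}{\alpha\beta}\le\frac t\alpha-1,\qquad \av{\xi^2r^2}\le E'-N .
$$
The functions $f_1=\cos k\theta$ and $f_2=\xi\sin k\theta$ are polynomials in $t$ of degrees $k$ and $k+1$. At $t=t(e^{-y})$ they equal $\cosh ky$ and $-\sinh y\,\sinh ky/\sinh(\ln\Gk)$. Using \eqref{eq:dt} and $\coth(\ln\Gk)=(\alpha+\beta)/(2\sqrt{\alpha\beta})$ in \eqref{eq:id}, we find
$$
\frac{\av{rf_1}}{\cosh\sigma}=J-\omega\tau E',\qquad
\frac{\av{rf_2}}{\cosh\sigma}=-\tau J+\Big(\omega+\frac{1+\epsilon}2\tau\Big)E' .
$$
For real $a$, apply $\av{\cdot}$ to the inequality
$$
\Big(r-\frac{2\cos k\theta}{\cosh\sigma}\Big)^2+\Big(\frac a\tau\,\xi r-\frac{2\sin k\theta}{\cosh\sigma}\Big)^2\ge0 .
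$$
With $Z_a=2a(1+\epsilon)+4\omega(a-\tau^2)/\tau$, the result is
\begin{equation}\label{eq:sos}
\frac4{\cosh^2\sigma}\ge4(1-a)J+(Z_a-1)N+\Big(Z_a-\frac{a^2}{\tau^2}\Big)(E'-N).
\end{equation}

Take $a=1$. Then $Z_1\ge2\ge1/\tau^2$, so the right-hand side is at least $N$.

Now take $a=3/2$. We claim that $\sigma(3-2\tau^2)\ge2\tau$. With $w=2\sigma$, this is equivalent to $w\cosh w+5w-4\sinh w\ge0$. The Taylor series of this function is $2w-w^3/6+w^5/120$ plus positive terms, and $2-w^2/6+w^4/120=\frac76+\frac{(w^2-10)^2}{120}$. This proves the claim. By \eqref{eq:sig-om},
$$
Z_{3/2}=3(1+\epsilon)+\frac{2\omega}\tau(3-2\tau^2)\ge3(1+\epsilon)+2(1-\epsilon)\ge5>\frac9{4\tau^2}.
$$
So the right-hand side of \eqref{eq:sos} is at least $4N-2J=2N-2sE$.
\end{proof}

We can now state the main theorem. Let
$$
\Theta(\sigma)=\frac{\coth\sigma}{(1-e^{-\sigma})^4\,(1-\sigma^2/\sinh^2\sigma)^2}.
$$
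This function decreases to $1$ as $\sigma\to\infty$, and $\Theta(2)<4$. By \eqref{eq:sig-om}, $\Theta(\sigma)<4$ whenever $k\ge\sqrt\kappa$.

\begin{theorem}\label{thm:main}
Let {\rm CRQopt} be in the easy case and let $1\le k\le k_{\max}$.
\begin{enumerate}
\item[\rm(a)] The approximate minimizer satisfies
\begin{equation}\label{eq:main-v}
\|v^{(k)}-v_*\|\le4\gamma\,[\Gk^k+\Gk^{-k}]^{-1}.
\end{equation}
\item[\rm(b)] The approximate multiplier satisfies
\begin{equation}\label{eq:main-mu}
0\le\mu^{(k)}-\lambda_*\le\Theta(\sigma)\,\alpha\,(1+\Gk^{-1})^4\Big(\frac{4k}{\sqrt\kappa}+2\Big)\Gk^{-2k}.
\end{equation}
\item[\rm(c)] If $k\le\sqrt\kappa$ and $L=\ln(\sqrt\kappa/k)$, then also
\begin{equation}\label{eq:main-hard}
\mu^{(k)}-\lambda_*\le\beta\tanh^2\Big(\frac\Lambda k\Big),\qquad \Lambda=L+\ln(L+3)+2 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Item (a) follows from Theorem~\ref{thm:cmp} and Lemma~\ref{lem:cg}, since $2\cosh\sigma=\Gk^k+\Gk^{-k}$.

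For item (b), the left inequality is in Lemma~\ref{lem:id}. Take $W$ from \eqref{eq:psi} with $D=F_k^2$. By \eqref{eq:env} and \eqref{eq:F},
$$
0\le t^2W(t)\le\frac{4\hat\alpha^2q^{2k}}{(1-q^k)^4(1-\chi_0)^2}\qquad\mbox{on }[\alpha,\beta].
$$
Expanding $F_k^2$ gives $\Omega(e^{-y})-\Omega(e^y)=2\sum_{j=1}^ka_j\sinh jy$, where
$$
a_j=(k-j+1)q^{k-j}-\max\{k-j-1,0\}\,q^{k+j}>0 .
$$
The logarithmic derivative of this sum is a weighted mean of the numbers $j\coth jy$, which increase with $j$. By \eqref{eq:dt}, the number $c:=W'(0)$ therefore satisfies $0<\alpha c\le2\omega\coth\sigma$.

Let $R=(1+ct)W\in\bbP_{2k+1}$. Then $R(0)=-1$, $R'(0)=0$, and $R\ge0$ on $[\alpha,\beta]$. Let $d$ be the right-hand side of \eqref{eq:main-mu}. The estimates above and \eqref{eq:chi} give
$$
tR\le(1/\alpha+c)\,t^2W\le2d\qquad\mbox{on }[\alpha,\beta].
$$
Since $2/t\le(2t-d)/(t-d)^2$ for $t>d$, condition \eqref{eq:test} holds, and Lemma~\ref{lem:upper} proves (b).

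For item (c), let $d=\beta\tanh^2(\Lambda/k)$ and note that $\Lambda>3$. We carry out the construction \eqref{eq:jouk}--\eqref{eq:F} on the interval $[d,\beta]$, with $k-1$ in place of $k$. The role of $q$ is then played by $\tilde q=e^{-2\Lambda/k}$. Take $D=F_j^3$ with $j=\lceil k/2\rceil$. Its degree is at most $2(k-1)$, its coefficients are positive, and $\tilde q^{\,j}\le e^{-3}$. The resulting $\psi\in\bbP_{k-1}$ has $\psi(0)=1$ and
\begin{equation}\label{eq:psi3}
t^3\psi(t)^2\le4\tilde q^{\,2k-2}d^3(1+\tilde q)^6(1-e^{-3})^{-6}\qquad\mbox{on }[d,\beta].
\end{equation}
At $z=e^{-y}$, $\psi$ is a nonnegative combination of the functions $\cosh ly$ with $0\le l<k$. Hence $0\le-\psi'(0)\le k/\sqrt{d\beta}$. Put $c=1/\alpha-2\psi'(0)$. As $\omega\le1$ and $\tanh$ is concave on $[0,\infty)$,
$$
1\le\alpha c\le1+\frac{2\omega^2}{k\tanh(\Lambda/k)}\le1+2\coth3<3.01 .
$$

Let $R=(1+ct)(t/\alpha-1)\psi^2\in\bbP_{2k}$. Again $R(0)=-1$, $R'(0)=0$, and $R\ge0$ on $[\alpha,\beta]$. For $d<t\le\beta$,
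$$
tR\le\frac c\alpha\,t^3\psi^2,\qquad
t\cdot\frac{d(2t-d)}{(t-d)^2}\ge\frac d{(1-d/\beta)^2}=\frac{d(1+\tilde q)^4}{16\tilde q^{\,2}} .
$$
Use \eqref{eq:psi3}, $(1-e^{-3})^{-6}<1.36$ and $d/\alpha\le\Lambda^2/\omega^2$. The left side of \eqref{eq:test} divided by its right side is then at most
$$
64(1+\tilde q)^2\cdot3.01\cdot1.36\cdot\Big(\frac d\alpha\Big)^2\tilde q^{\,2k}
\le\Big(\frac{6\Lambda e^{-\Lambda}}{\omega}\Big)^4=\Big(\frac{6\Lambda}{e^2(L+3)}\Big)^4 .
$$
Finally, $\ln y\le1+y/e^2$ gives $\Lambda\le(1+e^{-2})(L+3)$, and $6(1+e^{-2})<e^2$. So the ratio is less than $1$, and Lemma~\ref{lem:upper} proves (c).
\end{proof}

\begin{remark}
For large $\kappa$, the bound \eqref{eq:old-mu} stays above a fixed multiple of $\beta$ throughout the range $k\le\sqrt\kappa$. The bound \eqref{eq:main-hard} is at most $\beta\Lambda^2/k^2$ there, and is below $10\alpha$ at $k=\sqrt\kappa$. It resembles the sublinear objective bound of \cite{CD}, but it does not involve the component of $b_0$ along the lowest eigenvector of $B$.
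\end{remark}

\begin{remark}
As a by-product, $\beta$ in \eqref{eq:old-h} can be replaced by $\alpha$ to leading order. With $\Delta=\phi_\delta-\phi_0$, equations \eqref{eq:gap}--\eqref{eq:id} give
$$
\gamma^{-2}[h(v^{(k)})-h(v_*)]=E+\cG(t\Delta^2)\le E+\delta^2/\vartheta_1 .
$$
Take $\psi$ with $D=F_{2k}$. From $E=\av{tr\psi}$ and the Cauchy--Schwarz inequality we get $E\le\av{t\psi^2}\le\hat\alpha/\sinh^2\sigma$. Hence
$$
h(v^{(k)})-h(v_*)\le16\gamma^2\alpha\,[\Gk^k-\Gk^{-k}]^{-2}+\gamma^2\min\{\delta,\ \delta^2/\alpha\},
$$
where $\delta$ is bounded by \eqref{eq:main-mu} and \eqref{eq:main-hard}.
\end{remark}

\section{Sharpness of error bounds}\label{sec:sharp}

Define the worst-case errors
$$
\cV_k(\kappa)=\sup\frac{\|v^{(k)}-v_*\|}\gamma,\qquad
\cM_k(\kappa)=\sup\frac{\mu^{(k)}-\lambda_*}\alpha .
$$
The suprema run over all problems in the easy case, of any size, with condition number $\kappa$ and $k_{\max}\ge k$. All limits in this section are uniform. For instance, $o(1)$ as $\sigma\to\infty$ denotes a quantity bounded by a function of $\sigma$ alone that tends to $0$.

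\subsection{Construction of difficult CRQopt problems}

Let $\alpha=t_0<\dots<t_l=\beta$, and let $\nu_0,\dots,\nu_l$ be positive weights with sum $1$. For $0<\gamma<1$, take $n=l+2$, $m=1$, and
$$
C=e_n,\qquad b=\sqrt{1-\gamma^2},\qquad
A=\begin{bmatrix}\operatorname{diag}(t_0,\dots,t_l)&g/b\\ g^{\T}/b&0\end{bmatrix},\qquad g_j=-\gamma t_j\sqrt{\nu_j}.
$$
Then \eqref{eq:easy} holds with $\lambda_*=0$, and we have $k_{\max}=l+1$ and $\av f=\sum_j\nu_jf(t_j)$. It is thus enough to specify nodes and weights.

Following Greenbaum's construction for CG \cite{Gr}, we place the nodes at alternation points and derive the weights from Lagrange interpolation.

\begin{lemma}\label{lem:nodes}
Let $D\in\bbP_{2k}$ have $D(0)>0$ and no zero in $|z|\le1$. Then $|\chi|<1$, and there are $0=\theta_0<\dots<\theta_k=\pi$ with
\begin{equation}\label{eq:phase}
k\theta_j-\arg D(e^{\ii\theta_j})=j\pi,
\end{equation}
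where $\arg D$ is continuous on the closed disk and vanishes at $0$. Put $t_j=t(e^{\ii\theta_j})$ and
$$
\ell_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j},\qquad w_j=\ell_j\psi(t_j).
$$
The bound \eqref{eq:env} for $|\psi|$ is an equality at each $t_j$. The $w_j$ are positive and sum to $1$, and
\begin{equation}\label{eq:dual}
f(0)^2\le\sum_{j=0}^kw_j\frac{f(t_j)^2}{\psi(t_j)^2}\qquad\mbox{for } f\in\bbP_k .
\end{equation}
\end{lemma}

\begin{proof}
The function $\Omega(1/z)/\Omega(z)=z^{2k}D(1/z)/D(z)$ is a Blaschke product of degree $2k$. So its value $\chi$ at $q$ has modulus less than $1$, and its argument $2[k\theta-\arg D(e^{\ii\theta})]$ on the circle is strictly increasing. That argument equals $0$ at $\theta=0$ and $2k\pi$ at $\theta=\pi$, which gives the $\theta_j$.

At these points $\Omega=(-1)^j|D|$. Hence equality holds in \eqref{eq:env}, and $\psi(t_j)$ has the sign $(-1)^j$, as does $\ell_j$. Lagrange interpolation gives $f(0)=\sum_j\ell_jf(t_j)=\sum_jw_jf(t_j)/\psi(t_j)$ for $f\in\bbP_k$. Take $f=\psi$ to get $\sum_jw_j=1$, and then apply the Cauchy--Schwarz inequality.
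\end{proof}

We will also use the left Riemann sums of the decreasing function $1/t(e^{\ii\theta})$:
\begin{equation}\label{eq:riemann}
\sum_{j=0}^{l-1}\frac1{t(e^{\ii j\pi/l})}\ge\frac l\pi\int_0^\pi\frac{\mathrm d\theta}{t(e^{\ii\theta})}=\frac l{\sqrt{\alpha\beta}} .
\end{equation}

\subsection{Worst-case errors}

We begin with the Euclidean error of CG. Define
\begin{equation}\label{eq:Ck}
C_\kappa=\min_{x>0}\frac{(1+x)(1+q^2x)}{\sqrt x}.
\end{equation}
The minimum is attained at the root $x\in(\frac13,1)$ of
\begin{equation}\label{eq:x}
3q^2x^2+(1+q^2)x=1 .
\end{equation}
As $\kappa$ goes from $1$ to $\infty$, $C_\kappa$ increases from $2$ to $16/(3\sqrt3)\approx3.079$.

\begin{lemma}\label{lem:Ck}
As $\sigma\to\infty$, the supremum of $\sqrt N$ over all problems with condition number $\kappa$ is $(C_\kappa+o(1))q^k$.
\end{lemma}

\begin{proof}
With $x$ from \eqref{eq:x}, let $p=q(1+x)/(1+q^2x)\in(q,1)$ and $\eta=t(p)\in(0,\alpha)$. Direct calculation gives $1-pq=(1-q^2)/(1+q^2x)$ and $p-q=qx(1-pq)$. It follows that
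$$
\eta=\frac{c_0qx(1-pq)^2}{p},\qquad
\frac{\hat\alpha\sqrt x}\eta=C_\kappa,\qquad
\frac{1/q-q}{1/p-p}=\frac{(1+x)(1+q^2x)}{1-q^2x^2}=2,
$$
where the last equality is \eqref{eq:x}.

Take $D=(1-pz)F_k^2$. Then $\chi=-x\chi_0=o(1)$. For $|z|=1$ we have $t-\eta=(c_0q/p)|1-pz|^2$, that is, $|1-pz|^2/(1-pq)^2=x(t-\eta)/\eta$. By \eqref{eq:F}, uniformly on the circle,
\begin{equation}\label{eq:K}
\frac{t^2}{t-\eta}\left[\frac{2q^k|D(z)|}{(1+\chi)D(q)}\right]^2=(1+o(1))\,4\eta\,C_\kappa^2q^{2k}.
\end{equation}

{\em Upper bound.} Let $K$ be the maximum of the left side of \eqref{eq:K}. For any problem, \eqref{eq:id}, the Cauchy--Schwarz inequality and \eqref{eq:env} give
$$
E^2=\av{tr\psi}^2\le\av{(t-\eta)r^2}\,\Big\langle\frac{t^2\psi^2}{t-\eta}\Big\rangle\le(E-\eta N)K .
$$
So $\eta N\le E-E^2/K\le K/4$, and $N\le(1+o(1))C_\kappa^2q^{2k}$.

{\em Lower bound.} Take $t_j,\ell_j,w_j$ from Lemma~\ref{lem:nodes}. The formula
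$$
\Pi(t(z))=(1/z-z)\,[\Omega(z)-\Omega(1/z)]
$$
defines a nonzero $\Pi\in\bbP_{k+1}$ that vanishes at $t_0,\dots,t_k$. Evaluate the Lagrange formula for $\psi$ at $\eta$ and use $\Omega(1/p)=0$. This gives
$$
\varrho:=\sum_jw_j\frac{t_j}{t_j-\eta}=\frac{\psi(\eta)\Pi(0)}{\Pi(\eta)}
=\frac{1/q-q}{1/p-p}\cdot\frac{1-\chi}{1+\chi}=2+o(1).
$$
Let $K_j=t_j^2\psi(t_j)^2/(t_j-\eta)$, and choose $\nu_j=\bar Kw_j/K_j$ with $\bar K$ such that $\sum_j\nu_j=1$. Each $K_j$ is a value of \eqref{eq:K}. Hence their weighted harmonic mean $\bar K$ equals $(1+o(1))4\eta C_\kappa^2q^{2k}$.

Define $\tilde r\in\bbP_k$ by $\tilde r(t_j)=t_j\psi(t_j)/[\varrho(t_j-\eta)]$. Then $\tilde r(0)=\sum_j\ell_j\tilde r(t_j)=1$ and $\nu_jt_j\tilde r(t_j)=\bar K\ell_j/\varrho$. So $\av{t\tilde rf}=0$ for every $f\in\bbP_k$ with $f(0)=0$. By \eqref{eq:id}, $r$ has the same property, and the choice $f=r-\tilde r$ shows that $r=\tilde r$. Therefore
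$$
N=\frac{\bar K}{\varrho^2}\sum_j\frac{w_j}{t_j-\eta}=\frac{\bar K(\varrho-1)}{\eta\varrho^2}=(1+o(1))\,C_\kappa^2q^{2k},
$$
which completes the proof.
\end{proof}

The next two lemmas give lower bounds for the multiplier error.

\begin{lemma}\label{lem:M1}
For all $k$ and $\kappa$, $\cM_k(\kappa)\ge Y/(1+2Y)$, where
$$
Y=\frac{2\max\{1,\ 2\omega-5\}\,(1+q)^4q^{2k}}{(1+q^k)^4(1+\chi_0)^2}.
$$
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:nodes} with $D=F_k^2$, and take $\nu_j$ proportional to $w_jt_j$. Then $\nu_j=\av{t^{-1}}w_jt_j$. By \eqref{eq:dual} and \eqref{eq:F},
\begin{equation}\label{eq:Elow}
\frac E{\av{t^{-1}}}=\sum_jw_jt_j^2r(t_j)^2\ge\min_jt_j^2\psi(t_j)^2\ge\frac{4\hat\alpha^2q^{2k}}{(1+q^k)^4(1+\chi_0)^2}.
\end{equation}

Let $S=\sum_{j=0}^k1/t_j$. Identity \eqref{eq:id} with $f=\prod_j(1-t/t_j)$ gives $N+sE=SE$. Cauchy interlacing gives $\vartheta_j\le t_j$ for $1\le j\le k$, so $s\ge S-1/\alpha$. Thus $\alpha(N+2sE)\ge(2\alpha S-1)E$.

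Clearly $\alpha S\ge1$. On the closed disk $F_k$ is a quotient of two functions with positive real part, so $|\arg D|<2\pi$. By \eqref{eq:phase}, $\theta_j<(j+2)\pi/k$. Hence $S$ is at least the sum in \eqref{eq:riemann}, with $l=k$, after the terms with $j\le1$ are removed. This gives $\alpha S\ge\omega-2$, and so
$$
\alpha(N+2sE)\ge\max\{1,\ 2\omega-5\}\,E .
$$
Combine this with \eqref{eq:Elow} and Lemma~\ref{lem:lower}.
\end{proof}

For nearly hard problems we hide the smallest eigenvalue from the Lanczos process. This device is also used for the objective value in \cite{CD}.

\begin{lemma}\label{lem:M2}
If $L=\ln(\sqrt\kappa/k)\ge2$, then $\cM_k(\kappa)\ge(1-2/L)\,\kappa\tanh^2(L/k)$.
\end{lemma}

\begin{proof}
Let $d=\beta\tanh^2(L/k)$ and $K=e^{2L(k-1)/k}$. Since $e^y\tanh y\ge y$ for $y\ge0$,
\begin{equation}\label{eq:aK}
\alpha K/d=[ke^{L/k}\tanh(L/k)]^{-2}\le L^{-2}.
\end{equation}
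In particular $\alpha<d$. We claim that there are nodes $d\le t_1<\dots<t_k=\beta$ and positive weights $w_j$ with sum $1$ such that
$$
f(\alpha)^2\le K^2\sum_{j=1}^kw_jf(t_j)^2\qquad\mbox{for } f\in\bbP_{k-1}.
$$
This is trivial for $k=1$. For $k\ge2$, apply \eqref{eq:dual} with $D=1$ and degree $k-1$ on $[d-\alpha,\beta-\alpha]$, and translate by $\alpha$. That interval has endpoint ratio $\kappa'>\beta/d$, so $\Gamma_{\kappa'}<e^{2L/k}$, and $1/|\psi|\le\Gamma_{\kappa'}^{k-1}\le K$ at its nodes. The claim follows.

Choose the problem with nodes $\alpha,t_1,\dots,t_k$ for which
$$
\av{t^2f}=Z\Big[\frac{f(\alpha)}{LK^2}+\sum_{j=1}^kw_jf(t_j)\Big]
$$
for all functions $f$, where $Z$ is fixed by $\av1=1$. The choice $f=t^{-2}$ gives $Z\le LK^2\alpha^2$. By \eqref{eq:aK}, $\cG(1)=\av{t^2}\le2Z\le2d^2/L^3$.

Put $d'=dL/(L+1)$. For $f\in\bbP_{k-1}$,
$$
\cG\big((t-d')f^2\big)=\av{t^2(t-d')f^2}\ge\frac{Zf(\alpha)^2}{K^2}\Big[-\frac{d'}L+d-d'\Big]=0 .
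$$
Hence $\vartheta_1\ge d'$. Finally $1=\cG((t-\delta)^{-2})\le\cG(1)/(\vartheta_1-\delta)^2$, so
$\delta\ge d'-\sqrt2\,dL^{-3/2}\ge(1-2/L)d$.
\end{proof}

We now collect these results. The symbol $\asymp$ means that the ratio of the two sides lies between two positive absolute constants.

\begin{theorem}\label{thm:sharp}
Let $k\ge1$, $\kappa>1$ and $L=\ln(\sqrt\kappa/k)$.
\begin{enumerate}
\item[\rm(a)] $2\le[\Gk^k+\Gk^{-k}]\,\cV_k(\kappa)\le4$, and $\cV_k(\kappa)=(C_\kappa+o(1))\,\Gk^{-k}$ as $\Gk^k\to\infty$.
\item[\rm(b)] For all $k$ and $\kappa$,
$$
\cM_k(\kappa)\asymp\begin{cases}
(k/\sqrt\kappa)\,\Gk^{-2k},& k\ge\sqrt\kappa/2,\\
\kappa\tanh^2(L/k),& k\le\sqrt\kappa/2 .
\end{cases}
$$
\item[\rm(c)] The bounds \eqref{eq:main-mu} and \eqref{eq:main-hard} are asymptotically exact:
$$
\cM_k(\kappa)=(1+o(1))\cdot\begin{cases}
4(1+\Gk^{-1})^4\,(k/\sqrt\kappa)\,\Gk^{-2k},& k/\sqrt\kappa\to\infty,\\
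\kappa\tanh^2(L/k),& k/\sqrt\kappa\to0 .
\end{cases}
$$
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The upper bound is \eqref{eq:main-v}. For the lower bound take $D=1$ in Lemma~\ref{lem:nodes} and $\nu_j=w_j$, so that $|\psi(t_j)|=1/\cosh\sigma$. Inequality \eqref{eq:dual} with $f=1-t\phi_\delta$ gives $\|v^{(k)}-v_*\|\ge\gamma/\cosh\sigma$.

By \eqref{eq:close}, \eqref{eq:main-mu} and \eqref{eq:sig-om}, the quantities $\|v^{(k)}-v_*\|/\gamma$ and $\sqrt N$ differ on every problem by at most $32\,\Theta(\sigma)(\sigma+1)e^{-2\sigma}=o(q^k)$. The asymptotic formula now follows from Lemma~\ref{lem:Ck}.

(b) The number $Y$ in Lemma~\ref{lem:M1} satisfies $Y\ge\frac12\max\{1,\omega/3\}\,q^{2k}$.

Suppose $\omega\ge1/2$. Then $\sigma\ge1$, and \eqref{eq:main-mu} gives the upper bound. Lemma~\ref{lem:M1} gives the lower bound, because $\omega q^{2k}\le\sigma e^{-2\sigma}/2$ is bounded.

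Suppose $\omega\le1/2$. By \eqref{eq:main-hard} and concavity,
\begin{equation}\label{eq:Mup}
\cM_k(\kappa)\le(\Lambda/L)^2\,\kappa\tanh^2(L/k),
\end{equation}
and $\Lambda/L$ is bounded because $L\ge\ln2$. If $L\ge3$, the lower bound is Lemma~\ref{lem:M2}. If $L<3$, then $\kappa\tanh^2(L/k)\le L^2e^{2L}$ is bounded. Moreover $\kappa\ge4$, so $\sigma\le4/3$ by \eqref{eq:sig-om}, and Lemma~\ref{lem:M1} bounds $\cM_k(\kappa)$ below by a positive constant.

(c) If $\omega\to\infty$ then $\sigma\to\infty$. Thus $\Theta(\sigma)\to1$, while $q^k$, $\chi_0$ and $Y$ tend to $0$. Compare \eqref{eq:main-mu} with Lemma~\ref{lem:M1}. If $\omega\to0$ then $L\to\infty$ and $\Lambda/L\to1$. Compare \eqref{eq:Mup} with Lemma~\ref{lem:M2}.
\end{proof}

The problems used above depend on $k$. The factor $k$ in the multiplier error also occurs along the whole run of a single problem.

\begin{example}
Take the Chebyshev extreme nodes $t_j=t(e^{\ii j\pi/l})$, $0\le j\le l$, as in \cite[Section 5.1]{ZBL}. Give them the weights $\nu_0=\nu_l=1/(2l)$ and $\nu_j=1/l$ otherwise. We show that
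\begin{equation}\label{eq:ex}
\mu^{(k)}-\lambda_*\ge\frac\alpha2\Big(\frac k{\sqrt\kappa}-2\Big)\Gk^{-2k}\qquad\mbox{for all } 1\le k<l .
\end{equation}
We may assume $\omega\ge2$. For $f\in\bbP_{2l-1}$, $\av f$ is the mean of $f(t(z))$ over the unit circle. By \eqref{eq:gauss}, the rule $\cG$ is therefore the same for all $l>k$. Letting $l\to\infty$ in Lemma~\ref{lem:lower} gives $\cG(t^{-3})\le1/\sqrt{\alpha\beta}$. For $l=k+1$, interlacing gives $\vartheta_i\le t_{i+1}$, so $\alpha s\ge\omega-2$ by \eqref{eq:riemann}.

The polynomial $c_0(1-qz)^2z^kr(t(z))$ has modulus $t|r|$ on the circle and takes the value $\hat\alpha q^k$ at $z=q$. The Poisson kernel at $q$ is $\sqrt{\alpha\beta}/t(z)$. Subharmonicity of the squared modulus gives $\hat\alpha^2q^{2k}\le\sqrt{\alpha\beta}\,E$. So Lemma~\ref{lem:lower} applies with $Y=(\omega-2)q^{2k}<1/2$, and \eqref{eq:ex} follows.
\end{example}

\section{Application to regularized quadratic subproblems}\label{sec:app}

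Let $H$ be symmetric, $g\ne0$ and $\rho>0$. Consider TRS and the cubic regularization subproblem,
\begin{equation}\label{eq:sub}
\min_{\|u\|\le\rho}\ u^{\T}Hu+2g^{\T}u,\qquad\qquad
\min_u\ u^{\T}Hu+2g^{\T}u+\tfrac23\rho\|u\|^3 .
\end{equation}
A vector $u$ is the unique global minimizer, with multiplier $\lambda$, if $(H-\lambda I)u=-g$, the matrix $H-\lambda I$ is positive definite, and the following condition holds:
\begin{itemize}
\item for TRS, $\lambda\le0$, $\|u\|\le\rho$ and $\lambda(\rho-\|u\|)=0$ \cite{MS};
\item for cubic regularization, $\lambda=-\rho\|u\|$ \cite{CGT}.
\end{itemize}
Suppose $(\lambda_*,u_*)$ is such a pair. Let $\alpha$, $\beta$ and $\kappa$ refer to $B=H-\lambda_*I$.

\begin{corollary}\label{cor:trs}
Let $u_k$ minimize either problem in \eqref{eq:sub} over $\mathcal K_k(H,g)$, where $k\le k_{\max}$, and let $\lambda_k$ be its multiplier. Then
$$
\|u_k-u_*\|\le4\|u_*\|\,[\Gk^k+\Gk^{-k}]^{-1},
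$$
and $\lambda_k-\lambda_*$ obeys the bounds in Theorem~{\rm\ref{thm:main}(b)} and {\rm(c)}.
\end{corollary}

\begin{proof}
The analysis of $u(d)$ and $\delta$ uses only the positive definite system $Bu_*=-b_0$. It therefore applies with $b_0=g$ and $\gamma=\|u_*\|$. By Theorem~\ref{thm:cmp}, Lemma~\ref{lem:cg} and Theorem~\ref{thm:main}, it suffices to find $d\in[0,\delta]$ such that $(\lambda_*+d,u(d))$ satisfies the optimality conditions of the projected problem. The linear equation and the definiteness condition hold for every such $d$.

For TRS take $d=\min\{\delta,-\lambda_*\}$. Then $\lambda_*+d\le0$ and $\|u(d)\|\le\gamma\le\rho$. If $\lambda_*+d<0$, then $d=\delta$ and $\lambda_*<0$, so $\|u(d)\|=\gamma=\rho$.

For cubic regularization, the continuous function $\lambda_*+d+\rho\|u(d)\|$ is nonpositive at $d=0$ and equals $\delta\ge0$ at $d=\delta$. Take $d$ to be its zero.
\end{proof}

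The case $d=0$ is a statement about CG itself. For a positive definite linear system with condition number $\kappa$ and solution $x_*$, Lemma~\ref{lem:cg} shows that the CG iterates satisfy
$$
\|x_k-x_*\|\le4\,[\Gk^k+\Gk^{-k}]^{-1}\|x_0-x_*\|
$$
in the Euclidean norm. By Lemma~\ref{lem:Ck}, the exact asymptotic constant is again $C_\kappa$.

\section{Conclusions}\label{sec:concl}

We have determined the worst-case errors of the minimizer and the multiplier computed by the Lanczos algorithm for CRQopt, up to absolute constants at every step and with exact constants in the limits. The minimizer converges at the Chebyshev rate with no factor $\sqrt\kappa$. The worst multiplier error decays like $k^{-2}$, up to a squared logarithm, until $k$ is about $\sqrt\kappa$, and like $k\Gk^{-2k}$ afterwards.

The results assume the easy case and exact arithmetic. They use only the two ends of the spectrum, so they do not describe the faster convergence caused by gaps or clusters. The smallest constant that can replace $4$ in \eqref{eq:main-v} for all $k$ and $\kappa$ at once lies between $16/(3\sqrt3)$ and $4$, and we have not determined it.

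\end{document}
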